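\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Width of Shallow Networks for Radial Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
A theorem of Safran, Eldan and Shamir states that every $1$-Lipschitz radial function on the unit ball of $\R^d$ is uniformly within $\eps$ of a network with one hidden layer of width $(d/\eps)^{O(\eps^{-9})}$. Here the optimal width is shown to be $d\,(1+\frac{1}{\eps d})^{\Theta(d)}$, for all $d\ge2$ and all $\eps$ below an absolute constant. For $\eps\ge1/d$ this equals $d\,e^{\Theta(1/\eps)}$. Thus the width is linear in the dimension at any fixed accuracy, and it is polynomial exactly when $1/\eps=O(\ln d)$. The upper bound holds for ReLU and sigmoidal units. The lower bound allows weights of any size and a different activation in every unit. Its proof tests the network on random points whose norms are known exactly, and converts a narrow network into a polynomial of low degree. We further show that every continuous radial function other than a quadratic requires width $\Omega(d/\eps^2)$ for small $\eps\ge d^{-1/2}$, which is sharp for the Euclidean norm.
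\end{quote}

\section{Introduction}

Many functions used in learning depend on the input only through a Euclidean distance. Gaussian kernels, radial basis functions and distance-based anomaly scores are examples. A network with one hidden layer, on the other hand, sees its input only through one-dimensional projections. With activation $\sigma$ and width $N$, it computes
\begin{equation}\label{net}
F(x)=b+\sum_{i=1}^N v_i\,\sigma(\ip{a_i}{x}+b_i),\qquad x\in\R^d .
\end{equation}
With a second hidden layer, radial functions are easy: one layer estimates the norm and the next applies the profile. For this reason they have become a standard test of what a single hidden layer can do.

Barron \cite{B92,B93} showed that a function with a finite first Fourier moment can be approximated by sampling the units at random. Eldan and Shamir \cite{ES} exhibited a radial function that requires exponential width, and related separations were given by Daniely \cite{Dan} and by Safran and Shamir \cite{SS}. In these results either the Lipschitz constant or the inverse accuracy grows polynomially with $d$. Safran, Eldan and Shamir \cite{SES} therefore asked how much width a $1$-Lipschitz radial function on the unit ball needs, as a function of both $d$ and the accuracy $\eps$. They obtained the upper bounds $(d/\eps)^{O(\eps^{-9})}$ and $(1/\eps)^{O(d)}$, and remarked that the exponent $9$ might be improvable. They also obtained two exponential lower bounds. One has $\eps$ of order $d^{-3}$ and restricts the size of the weights. The other has $\eps$ of order $d^{-6}$ and uses an unbounded domain. They singled out the removal of both restrictions as a major open problem.

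Later work has treated other targets. Venturi \emph{et al.} \cite{VJOB} extended the upper bound to a class of compositions, with a width that is again a power of $d$ depending on $\eps$. Safran, Reichman and Valiant \cite{SRV} proved an exponential lower bound at constant accuracy for a non-radial function, assuming exponentially bounded weights. In approximation theory, Oskolkov \cite{Osk} and Konovalov, Leviatan and Maiorov \cite{KLM} compared ridge and polynomial approximation of radial functions in $L_2$. Their results concern a fixed dimension. To our knowledge, the joint dependence on $d$ and $\eps$ has remained undetermined.

The following notation is used. The Euclidean norm is $|x|$, the closed unit ball of $\R^d$ is $B$, and $\|F\|=\sup_B|F|$. We write $[m]=\{1,\dots,m\}$, and $\partial_v$ is the derivative along $v$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. A \emph{ridge sum with $N$ terms} is a function
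\begin{equation}\label{ridge}
F(x)=b+\sum_{i=1}^N h_i(\ip{a_i}{x}),
\end{equation}
where the $h_i$ are arbitrary locally bounded Borel functions. Let $R(f,\eps)$ be the least $N$ for which some such $F$ has $\|F-f\|\le\eps$. Let $W_\sigma(f,\eps)$ be the least such $N$ for networks \eqref{net}. Their suprema over all $1$-Lipschitz radial $f$ on $B$ are $R(d,\eps)$ and $W_\sigma(d,\eps)$.

This paper determines both quantities. For every activation admitted in Section 2, every $d\ge2$, and every $\eps$ below an absolute constant,
\begin{equation}\label{main}
d\Big(1+\frac1{\eps d}\Big)^{cd}\le R(d,\eps)\le W_\sigma(d,\eps)\le c_\sigma\, d\Big(1+\frac1{\eps d}\Big)^{Cd}.
\end{equation}
When $\eps\ge1/d$, both sides are of the form $d\,e^{\Theta(1/\eps)}$, and the lower bound is attained by the single function $\max\{0,\frac12-|x|\}$.

Section 2 recalls the earlier upper bound. Section 3 proves the right side of \eqref{main}. Section 4 proves the left side and the bound $\Omega(d/\eps^2)$ for non-quadratic radial functions. Section 5 compares the old and new bounds. The more technical proofs are collected in an appendix.

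\section{The Safran--Eldan--Shamir Theorem}

Throughout, $\sigma$ is a locally bounded Borel function satisfying the following condition from \cite{ES,SES}. It holds for the ReLU and the usual sigmoidal functions.

\medskip
\noindent\textbf{Assumption on the activation.} \emph{There is $c_\sigma\ge1$ such that, for every $\eps>0$, each $\Lambda$-Lipschitz function on $\R$ that is constant outside $[-\rho,\rho]$ is within $\eps$, uniformly on $\R$, of a univariate network of width at most $c_\sigma\rho\Lambda/\eps$.}

\medskip
\noindent\textbf{Safran--Eldan--Shamir Theorem} \cite{SES}\textbf{.} \emph{Under this assumption,}
\[
W_\sigma(d,\eps)\le\exp\big(O(\eps^{-9}\ln(d/\eps))\big).
\]

\noindent\textbf{Sketch of their proof.} If $a$ is uniform on the unit sphere, then $\E e^{\ip{a}{x}}$ is radial and can be approximated by sampling $a$. Linear combinations of its dilates approximate the monomials $|x|^{2j}$, and these approximate the target. The coefficient of $|x|^{2j}$ in this moment generating function is at most $d^{-j}$. Recovering that monomial therefore multiplies the sampling error by a power of $d$ that grows with $j$.

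\medskip
Section 3 keeps the sampling step, but uses a projection whose exact distribution does not depend on $d$. The lower bounds differentiate the network, and the next lemma (proved in the Appendix) allows this.

\begin{lemma}\label{smooth}
Let $f$ be continuous on $B$ and let $R(f,\eps)\le N$. For every $\eps'>\eps$ there is a ridge sum $F$ with at most $N$ terms, all $h_i$ infinitely differentiable, such that $\|F-f\|\le\eps'$.
\end{lemma}

\section{Improvement on the Upper Bound}

We need the following standard sampling estimate. Its proof is in the Appendix.

\begin{lemma}\label{sample}
Let $a$ be a random vector with $\E|a|^2\le d$, let $H$ be $\Lambda$-Lipschitz, and let $n=\lceil16\Lambda^2d/\eps^2\rceil$. There are $a_1,\dots,a_n$ such that
\[
\sup_{x\in B}\Big|\frac1n\sum_{i=1}^nH(\ip{a_i}{x})-\E H(\ip{a}{x})\Big|\le\eps .
\]
If $H$ is also constant outside $[-\rho,\rho]$, then $\E H(\ip{a}{\cdot})$ is within $2\eps$ on $B$ of a network of width at most $c_\sigma n\rho\Lambda/\eps$.
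\end{lemma}

\begin{thm}\label{upper}
For all $d\ge2$ and $0<\eps\le1$,
\[
W_\sigma(d,\eps)\le c_\sigma\,d\Big(1+\frac1{\eps d}\Big)^{Cd}\le c_\sigma\,d\,e^{C/\eps}.
\]
\end{thm}

\noindent\textbf{Proof of Theorem \ref{upper}.} Write $f(x)=\psi(|x|)$. After subtracting a constant, $\psi(0)=0$ and $|\psi|\le1$. It is enough to reach error $4\eps$, since replacing $\eps$ by $\eps/4$ only changes $C$. Put $k=\lceil C_1/\eps\rceil$ for a large absolute constant $C_1$. We use the inequalities of Jackson, Bernstein and Markov \cite{DL}.

\emph{The case $\eps\ge1/d$.} Here $(1+\frac1{\eps d})^d\ge2^{1/\eps}$, so a width of $c_\sigma de^{C/\eps}$ suffices. The function
\[
u(t)=\psi\Big(\min\big\{1,\sqrt{-\ln(1-t^2)}\big\}\Big),\qquad -1\le t\le1,
\]
is even and $e$-Lipschitz. By Jackson's theorem it is within $\eps$ of an even polynomial of degree at most $2k$. Write this polynomial as $P(1-t^2)$, where $P(y)=\sum_{j\le k}p_jy^j$. Then
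\[
|f(x)-P(e^{-|x|^2})|\le\eps\ \text{ on }B,\qquad |P|\le2\ \text{ on }[0,1].
\]
Bernstein's bound on the growth of a polynomial off an interval gives $|P|\le2\cdot7^k$ on the complex unit circle. Hence $\sum|p_j|\le S:=2(k+1)7^k$.

Let $a$ be standard Gaussian in $\R^d$. Then $\ip{a}{x}$ is exactly $N(0,|x|^2)$ in every dimension. As with random Fourier features \cite{RR},
\[
P(e^{-|x|^2})=\E H(\ip{a}{x}),\qquad H(t)=\sum_{j\le k}p_j\cos(\sqrt{2j}\,t).
\]
The function $H$ is even, bounded by $S$, and Lipschitz with $\Lambda=S\sqrt{2k}$. Replace it by $H(\min\{|t|,\rho\})$, where $\rho=\sqrt{2S/\eps}$. By Chebyshev's inequality, the expectation changes by at most $2S/\rho^2=\eps$ for $x\in B$. Since $\Lambda$ and $\rho$ are at most $e^{C/\eps}$, Lemma \ref{sample} gives the required network.

\emph{The case $\eps<1/d$.} Jackson's theorem, applied to $\psi(|t|)$, gives a radial polynomial $P$ on $\R^d$ of degree at most $k$ with $\|P-f\|\le\eps$. Let $G_n$ be the Gegenbauer polynomial of degree $n$ and parameter $d/2$. Let $a$ be uniform on the unit sphere and $y$ uniform in $B$. By the ridge expansion on the ball \cite{Pet,Xu}, every polynomial of degree at most $k$ satisfies
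\[
P(x)=\E_a\sum_{n=0}^k\Big(1+\frac{2n}{d}\Big)\,\E_y\big[P(y)G_n(\ip{a}{y})\big]\,G_n(\ip{a}{x}).
\]
Since $P$ is radial, the inner expectation does not depend on $a$, and it vanishes for odd $n$. Thus $P(x)=\E H(\ip{a}{x})$ for an even polynomial $H$ of degree at most $k$.

Put $D=\binom{k+d}{d}\ge k+1$. On $[-1,1]$ we have $|G_n|\le\binom{n+d-1}{n}\le D$. Hence $|H|\le2D^4$ there, and $|H'|\le2D^6$ by Markov's inequality. Extend $H$ by a constant outside $[-1,1]$. Lemma \ref{sample} gives width at most $Cc_\sigma dD^{21}$. Finally, $D\le(e(1+k/d))^d\le(1+\frac1{\eps d})^{Cd}$. \hfill$\Box$

\section{A Matching Lower Bound for Arbitrary Activations}

The only property of \eqref{ridge} that we use is classical \cite{LP}: the derivatives of a given order satisfy many linear relations with constant coefficients. The difficulty is that a uniform approximation says nothing about derivatives at a point. The next lemma, proved in the Appendix, controls their averages over a piece of a thin spherical shell.

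\begin{lemma}\label{shell}
Let $0<\delta<s$ and $\eta=\sqrt{\delta/(s-\delta)}$. Let $e\in\R^m$ be a unit vector. Let $v_1,\dots,v_n$ be unit vectors orthogonal to $e$, with weights $w_l\in(0,1]$ satisfying $\sum w_l\le2$. With $U_l$ independent and uniform on $[-\frac12,\frac12]$, put
\[
Z=\sqrt\delta\sum_lw_lU_lv_l,\qquad t_j(z)=\sqrt{s+j\delta-|z|^2},\qquad Y^j=Z+t_j(Z)e
\]
for $j=0,1$, and define
\[
I[u]=\E\int_{t_0(Z)}^{t_1(Z)}u(Z+te)\,dt .
\]
Then $|Y^j|^2=s+j\delta$ exactly, and every smooth $u$ satisfies
\[
I[\partial_eu]=\E u(Y^1)-\E u(Y^0),\qquad
|I[\partial_{v_l}u]|\le\frac{3\eta}{w_l}\sup_{|x|^2\le s+\delta}|u(x)| .
\]
\end{lemma}

Such estimates multiply over blocks of variables. Suppose that $L_g$ integrates a derivative in the $g$th block against a compactly supported measure, and that $|L_gu|\le C_g\sup_{D_g}|u|$ for all smooth $u$. Applying these functionals one at a time gives
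\begin{equation}\label{product}
|(L_1\otimes\dots\otimes L_K)F|\le C_1\cdots C_K\sup_{D_1\times\dots\times D_K}|F| .
\end{equation}

\begin{thm}\label{lower}
There are absolute constants $c,\eps_0,\eps_1>0$ with the following properties.

\noindent a) If $f_0(x)=\max\{0,\frac12-|x|\}$ and $1/d\le\eps\le\eps_1$, then $R(f_0,\eps)\ge d\,e^{c/\eps}$.

\noindent b) If $d\ge2$ and $0<\eps\le\eps_0$, then $R(d,\eps)\ge d\,(1+\frac1{\eps d})^{cd}$.
\end{thm}

Part a) rests on a statement about arbitrary profiles. A ridge sum with $N$ terms yields a polynomial, of degree about $\ln(N/d)$, that fits the profile on a grid.

\begin{thm}\label{degree}
For each integer $L\ge1$ there is $A=A(L)\ge2$ such that the following holds. Let $k\ge1$ and $K=Lk\le d/A$. Let $0<s_0<\dots<s_K\le1$ be equally spaced, with $s_K\le(1+1/A)s_0$. If $f(x)=\varphi(|x|^2)$ is continuous and $R(f,\eps)\le N$, then some polynomial $P$ of degree less than $k$ satisfies
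\begin{equation}\label{degbound}
\max_{0\le j\le K}|\varphi(s_j)-P(j)|\le\eps+A\,2^{-k}\sqrt{N/d}\;(\|f\|+\eps).
\end{equation}
\end{thm}

The proof counts partial derivatives as in Nisan and Wigderson \cite{NW}, selects one coordinate from each block as in Sherstov's pattern matrices \cite{She}, and ends with the symmetrization of Minsky and Papert \cite{MP}. The factor $d$ in \eqref{degbound} is gained by choosing the test distribution after the relations among the derivatives are known.

\medskip
\noindent\textbf{Proof of Theorem \ref{degree}.} By Lemma \ref{smooth} and a passage to the limit in $\eps$, we may assume that $\|F-f\|\le\eps$ for a smooth ridge sum $F$. Put
\[
q=\lceil400(eL)^5\rceil,\qquad A=36q^6+1,\qquad M=\binom Kk\le(eL)^k,\qquad m=\lfloor d/K\rfloor .
\]
Then $m\ge q$ and $m\ge d/(2K)$. Split $mK$ of the coordinates into blocks $x_1,\dots,x_K\in\R^m$, and set the others to zero.

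\emph{Step 1: relations with small coefficients.} Independently for each block $g$, choose a uniformly random $q$-element set $J_g\subset[m]$ and a uniformly random $j_g\in J_g$. Let $e_g$ be the $j_g$th coordinate vector of block $g$.

Fix a $k$-element set $T\subset[K]$. Call $\min T$ its \emph{leader}, and let $T'=T\setminus\{\min T\}$. Consider the $mq^{k-1}$ derivatives of order $k$ that use one arbitrary coordinate of the leader and one coordinate from $J_g$ for each $g\in T'$. List their values on $F$ at $x$ as a vector $\mathcal D(x)$. The $i$th term of \eqref{ridge} contributes $h_i^{(k)}(\ip{a_i}{x})$ times a vector that does not depend on $x$. Hence $\mathcal D(x)$ lies in a fixed subspace of dimension at most $N$. Let $\Pi$ be the orthogonal projection onto this subspace.

Let $\chi$ be the standard basis vector with index $(j_g)_{g\in T}$. Then $\ip{\chi}{\mathcal D(x)}=\ip{\Pi\chi}{\mathcal D(x)}$. Cut $\Pi\chi$ into vectors $b_{T,\alpha}\in\R^m$, indexed by $\alpha\in\prod_{g\in T'}J_g$. The identity becomes
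\begin{equation}\label{relation}
\Big(\prod_{g\in T}\partial_{e_g}\Big)F=\sum_\alpha\partial_{b_{T,\alpha}}\partial^\alpha F .
\end{equation}
Here $\partial_{b_{T,\alpha}}$ acts on the leader, and $\partial^\alpha$ differentiates once in coordinate $\alpha_g$ of each block $g\in T'$.

Given $(J_g)_{g\in T'}$, the projection $\Pi$ is fixed and $\chi$ is a uniformly random basis vector. Therefore $\E|\Pi\chi|^2\le N/(mq^{k-1})$. Summing over the $M$ sets $T$, we can fix the random choices so that
\begin{equation}\label{gamma}
|b_{T,\alpha}|\le\gamma:=\sqrt{\frac{MN}{mq^{k-1}}}\qquad\text{for all }T\text{ and }\alpha .
\end{equation}

\emph{Step 2: the test distribution.} Let $p_g$ be the probability on $J_g$ that gives mass $\frac12$ to $j_g$ and mass $\frac1{2(q-1)}$ to every other element. Put $p(\alpha)=\prod_{g\in T'}p_g(\alpha_g)$. In block $g$, apply Lemma \ref{shell} with $s=s_0/K$, $\delta=s_1-s_0$, $e=e_g$, and the following directions:
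\begin{itemize}
\item the $q-1$ coordinate vectors indexed by $J_g\setminus\{j_g\}$, each with weight $1/q$;
\item for every $T$ with leader $g$ and every $\alpha$, the direction of the part of $b_{T,\alpha}$ orthogonal to $e_g$, if that part is nonzero, with weight $p(\alpha)/M$.
\end{itemize}
Each family has total weight at most $1$. Since $\delta/s\le1/A$, we have $\eta\le1/(6q^3)$. Call the resulting objects $Y_g^0$, $Y_g^1$ and $I_g$, and take the blocks independent. If $|u|\le1$ on $\{|x_g|^2\le s+\delta\}$, the lemma gives
\begin{equation}\label{costs}
|I_g[\partial_{e_g}u]|\le2,\qquad |I_g[\partial_vu]|\le3\eta q,\qquad |I_g[\partial_{b_{T,\alpha}}u]|\le\frac{3\gamma M}{p(\alpha)} ,
\end{equation}
where $v$ belongs to the first family and $T$ has leader $g$. For the last bound, split $b_{T,\alpha}$ into its parts parallel and orthogonal to $e_g$, and use \eqref{gamma} and $3\eta\le1$.

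For $\tau\in\{0,1\}^K$ define
\[
G(\tau)=\E F(Y_1^{\tau_1},\dots,Y_K^{\tau_K}).
\]
If $\tau$ has $j$ ones, the argument of $F$ has squared norm exactly $s_j$. Consequently
\begin{equation}\label{close}
|G(\tau)-\varphi(s_j)|\le\eps .
\end{equation}
For $\tau$ vanishing on $T$, let $\Delta_TG(\tau)=\sum_{U\subset T}(-1)^{k-|U|}G(\tau+1_U)$. By Lemma \ref{shell}, this number is obtained from the left side of \eqref{relation} by applying $I_g$ in each block $g\in T$ and averaging over $Y_g^{\tau_g}$ in the other blocks. Apply the same operations to the right side. Since $K(s+\delta)=s_K\le1$, only values of $F$ on $B$ are involved, and \eqref{product} and \eqref{costs} give
\begin{align}
|\Delta_TG(\tau)|
&\le3\gamma M\|F\|\,\Big(\frac{2}{1/2}+(q-1)\frac{3\eta q}{1/(2(q-1))}\Big)^{k-1}\nonumber\\
&\le3\gamma M\|F\|\,(4+6\eta q^3)^{k-1}\le5^k\gamma M\|F\| .\label{diff}
\end{align}

\emph{Step 3: symmetrization.} Let $\bar G(j)$ be the average of $G(\tau)$ over all $\tau$ with $j$ ones. For $0\le j\le K-k$, the $k$th forward difference $\Delta^k\bar G(j)$ is the average of $\Delta_TG(\tau)$ over all $T$ and all $\tau$ that vanish on $T$ and have $j$ ones. So it also obeys \eqref{diff}. Let $P$ be the polynomial of degree less than $k$ that agrees with $\bar G$ at $0,\dots,k-1$. For $j\ge k$, Newton's formula gives
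\[
\bar G(j)-P(j)=\sum_{i=0}^{j-k}\binom{j-1-i}{k-1}\Delta^k\bar G(i).
\]
The coefficients add up to $\binom jk\le M$. By the choice of $q$,
\[
|\bar G(j)-P(j)|\le\frac{5^kM^{5/2}}{q^{k/2}}\sqrt{\frac{qN}{m}}\,\|F\|
\le4^{-k}\sqrt{\frac{2qLkN}{d}}\,\|F\|\le A\,2^{-k}\sqrt{\frac Nd}\,\|F\| .
\]
Together with \eqref{close}, this proves \eqref{degbound}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} We use Paturi's lower bound on the approximate degree of majority.

\medskip
\noindent\textbf{Paturi's Theorem} \cite{Pat}\textbf{.} \emph{There is $c_0>0$ such that, for every even $K\ge2$, a real polynomial that is within $\frac13$ of $1$ at $0,\dots,\frac K2-1$ and within $\frac13$ of $0$ at $\frac K2,\dots,K-1$ has degree at least $c_0K$.}

\medskip
\emph{Part a.} Fix an even integer $L\ge1/c_0$, and let $A=A(L)$. Put
\[
k=\Big\lfloor\frac1{160AL\eps}\Big\rfloor,\qquad K=Lk,\qquad\delta=\frac1{8AK},\qquad s_j=\frac14+\Big(j-\frac K2\Big)\delta .
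\]
If $\eps_1$ is small, then $k\ge1$. Also $K\le d/A$ because $\eps\ge1/d$, and $s_K/s_0=\frac{4A+1}{4A-1}\le1+1/A$. Thus Theorem \ref{degree} applies to $\varphi(s)=\max\{0,\frac12-\sqrt s\}$ with $N=R(f_0,\eps)$, and gives a polynomial $P$.

The quotient $(\varphi(s_j)-\varphi(s_{j+1}))/\delta$ lies in $[1,1.1]$ for $j<K/2$ and vanishes for $j\ge K/2$. Suppose that the left side of \eqref{degbound} were at most $\delta/10$. Then $(P(j)-P(j+1))/\delta$ would satisfy the hypothesis of Paturi's theorem. This is impossible, since its degree is less than $k\le c_0K$. As $\delta/10\ge2\eps$ and $\|f_0\|+\eps\le1$, we conclude that $A2^{-k}\sqrt{N/d}\ge\eps$. Hence
\[
N\ge d\,4^k\eps^2/A^2\ge d\,e^{c/\eps}
\]
when $\eps_1$ is small enough.

\emph{Part b.} Put $t=1/(\eps d)$. For large $t$ there are too few coordinates to supply $1/\eps$ blocks, and many derivatives must be taken in each block. The Appendix does this and proves the following.

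\begin{prop}\label{fine}
If $d\ge2$ and $Q\ge2$ is an integer with $t\ge3528\,Q^{22}$, then $R(d,\eps)\ge\frac1{18}(Q/2)^{\lfloor d/2\rfloor}$.
\end{prop}

Take the largest admissible $Q$. If $t\ge t_0$ for a large absolute constant $t_0$, then
\[
R(d,\eps)\ge t^{d/69}/18\ge d\,(1+t)^{d/100}.
\]
Now put $\eps_0=\eps_1/t_0$. If $t\le1$, the claim follows from part a), because $(1+t)^d\le e^{1/\eps}$. If $1<t<t_0$, then $\eps<1/d\le\eps_1$, and part a) gives
\[
R(d,\eps)\ge R(f_0,1/d)\ge d\,e^{cd}\ge d\,(1+t)^{cd/\ln(1+t_0)} .
\]
Decreasing $c$ completes the proof. \hfill$\Box$

\subsection{Arbitrary non-quadratic profiles}

Some radial functions are much cheaper than $f_0$. A quadratic $\alpha+\beta|x|^2$ is a ridge sum with $d$ terms. Lemma \ref{sample}, with Gaussian $a$ and $H(t)=\sqrt{\pi/2}\,|t|$, approximates $|x|$ by $O(d/\eps^2)$ ReLU units. This is the Gaussian embedding of $\ell_2^d$ into $\ell_1^n$, with Gordon's bound on $n$ \cite{Gor}. In the same way, $H(t)=\cos(\sqrt2\,t)$ approximates $e^{-|x|^2}$ with $O(d/\eps^2)$ terms. The next theorem shows that no choice of directions, weights or activations improves on these two constructions, in the stated range of $\eps$.

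\begin{thm}\label{floor}
Let $\varphi$ be continuous and not affine on $[0,1]$, and let $f(x)=\varphi(|x|^2)$. There are $c_\varphi,\eps_\varphi>0$, depending only on $\varphi$, such that
\[
R(f,\eps)\ge c_\varphi\,d/\eps^2\qquad\text{whenever } d^{-1/2}\le\eps\le\eps_\varphi .
\]
\end{thm}

The proof is in the Appendix. It uses one relation of second order and averages its positive and negative parts separately, in the spirit of \'Asgeirsson's mean value theorem \cite{Asg}.

\section{Concluding Remarks}

Theorems \ref{upper} and \ref{lower} together prove \eqref{main}. Table \ref{tab} compares the result with the better of the two upper bounds in \cite{SES}. The optimal width is polynomial in $d$ if and only if $1/\eps=O(\ln d)$, and it becomes exponential when $\eps$ reaches the order $1/d$.

\begin{table}[ht]
\caption{Worst-case ReLU width for $1$-Lipschitz radial functions as $d\to\infty$.}\label{tab}
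\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Accuracy & Upper bound in \cite{SES} & Optimal width\\
\hline
small fixed $\eps$ & $d^{O(\eps^{-9})}$ & $\Theta(d)$\\
$\eps=1/\ln d$ & $\exp(O(\ln^{10}d))$ & $d^{1+\Theta(1)}$\\
$\eps=d^{-1/2}$ & $\exp(O(d\ln d))$ & $\exp(\Theta(\sqrt d))$\\
$\eps=d^{-1}$ & $\exp(O(d\ln d))$ & $\exp(\Theta(d))$\\
$\eps=d^{-3}$ & $\exp(O(d\ln d))$ & $\exp(\Theta(d\ln d))$\\
\hline
\end{tabular}
\end{center}
\end{table}

Feeding the approximation of $|x|$ into one more ReLU approximates $f_0$ with two hidden layers and $O(d/\eps^2)$ units. At $\eps=1/d$ this is $O(d^3)$, whereas one hidden layer needs $e^{\Omega(d)}$ units. This separation holds on the unit ball with no restriction on the weights, so it answers the question of \cite{SES} for the uniform norm.

The factor $d$ in \eqref{main} is specific to that norm. For mean square error under a fixed distribution on $B$, the bounded function $H$ of Section 3 needs only $S^2/\eps^2=e^{O(1/\eps)}$ samples. This explains why the test distribution in Theorem \ref{degree} has to depend on the network.

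Two questions remain. Our constants $c$ and $C$ are far apart, and we have not identified the best constant in the exponent. We also do not know whether Theorem \ref{floor} continues to hold when $\eps$ is a smaller power of $d$ than $d^{-1/2}$.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{smooth}.} Let $F_0$ be a ridge sum with at most $N$ terms and $\|F_0-f\|\le\eps$. Let $y$ have a smooth density supported in $B$, and put $F(x)=\E F_0((1-\theta)x+\theta y)$ for a small $\theta>0$. If $a_i\ne0$, then $\ip{a_i}{y}$ has a smooth, compactly supported density, so the $i$th term of $F$ is a smooth function of $\ip{a_i}{x}$. Terms with $a_i=0$ are constant. For $x\in B$, the point $(1-\theta)x+\theta y$ lies in $B$ and within $2\theta$ of $x$. The claim follows from the uniform continuity of $f$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{sample}.} We may assume $H(0)=0$. Let the $a_i$ be independent copies of $a$, and let $\xi_i$ be independent random signs. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the expected supremum is at most
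\[
\frac{4\Lambda}{n}\,\E\sup_{x\in B}\Big|\sum_i\xi_i\ip{a_i}{x}\Big|
=\frac{4\Lambda}{n}\,\E\Big|\sum_i\xi_ia_i\Big|\le4\Lambda\sqrt{\frac dn}\le\eps .
\]
For the second claim, replace each copy of $H$ by the univariate network provided by the assumption on $\sigma$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{shell}.} We have $Z\perp e$ and $|Z|\le\sqrt\delta$. This gives $|Y^j|^2=s+j\delta$. The formula for $I[\partial_eu]$ is the fundamental theorem of calculus.

For the inequality, normalize the supremum to be $1$. For $z\perp e$ with $|z|\le\sqrt\delta$, put $V(z)=\int_{t_0(z)}^{t_1(z)}u(z+te)\,dt$. Since $t_j(z)\ge\sqrt{s-\delta}$,
\[
|V(z)|\le t_1(z)-t_0(z)\le\frac{\eta\sqrt\delta}{2},\qquad|\partial_{v_l}t_j(z)|\le\eta .
\]
By Leibniz's rule, $\partial_{v_l}V(z)$ differs from $\int_{t_0(z)}^{t_1(z)}\partial_{v_l}u(z+te)\,dt$ by two boundary terms, each at most $\eta$ in size. Integrating first in $U_l$ gives
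\[
|\E\,\partial_{v_l}V(Z)|\le\frac{2\sup|V|}{w_l\sqrt\delta}\le\frac\eta{w_l}.
\]
Thus $|I[\partial_{v_l}u]|\le\eta/w_l+2\eta\le3\eta/w_l$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{fine}.} Let $N=R(d,\eps)$ and $\lambda=1/(8\eps)$. The real and imaginary parts of $e^{\mathrm i\lambda|x|^2}/(2\lambda)$ are radial and $1$-Lipschitz on $B$. By Lemma \ref{smooth}, there is a smooth complex ridge sum $F$ with at most $2N$ terms such that $|F(x)-e^{\mathrm i\lambda|x|^2}|\le\frac12$ on $B$. Put
\[
K=\lfloor d/2\rfloor,\qquad s=\frac1{2K},\qquad n=Q^3 .
\]
Then $\lambda s\ge t/8\ge441Q^{22}$. Use $K$ blocks of two coordinates, and set any remaining coordinate to zero. We first construct two kernels on the line.

Let $y_j=\sqrt{s+j\pi/\lambda}$ for $0\le j\le n$. Normalize the weights $\omega_j$ of the $n$th divided difference at these nodes so that $\sum|\omega_j|=1$ and $(-1)^j\omega_j>0$. They annihilate polynomials of degree less than $n$. By Taylor's formula there is a function $\kappa$ supported on $[y_0,y_n]$ with
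\[
\int u^{(n)}\kappa=\sum_j\omega_ju(y_j)
\]
for all smooth $u$. Apply this to the $\ell$-fold primitive of $u$ based at $y_0$. For $0\le\ell\le n$ we get
\begin{equation}\label{kappa}
\Big|\int u^{(n-\ell)}\kappa\Big|\le(y_n-y_0)^\ell\sup_{[y_0,y_n]}|u|,\qquad y_n-y_0\le\frac{n\pi}{2\lambda\sqrt s}.
\end{equation}

Next let $w$ be the density of a sum of $n+2$ independent uniform variables on $[-\frac12,\frac12]$. It is supported in $[-n,n]$, and $\int|w^{(j)}|\le2^j$ for $j\le n$. Cauchy's estimate on circles of radius $1/(4n)$ shows that the $j$th derivative of $e^{-\mathrm iz^2}$ is at most $(11n^2)^j$ on $[-n,n]$, for $j\le n$. Hence $\zeta(z)=\sqrt\lambda\,w(\sqrt\lambda z)e^{-\mathrm i\lambda z^2}$ satisfies
\begin{equation}\label{zeta}
\int|\zeta^{(\ell)}|\le(13n^2\sqrt\lambda)^\ell,\qquad0\le\ell\le n .
\end{equation}
Note that $(y_n-y_0)\cdot13n^2\sqrt\lambda\le21n^3/\sqrt{\lambda s}\le Q^{-2}$.

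Let $v_1,\dots,v_Q\in\R^2$ be the unit vectors at angles $\pi j/Q$, and define
\[
L_j[u]=\iint u(yv_j+zv_j^\perp)\,\kappa(y)\zeta(z)\,dy\,dz .
\]
Only points of squared norm at most $s+(n\pi+n^2)/\lambda\le2s$ occur. Suppose $|u|\le1$ on this disc. Then $|L_j[\partial_{v_j}^nu]|\le1$. For $u=e^{\mathrm i\lambda|x|^2}$ the phases cancel exactly, and $L_j[\partial_{v_j}^nu]=e^{\mathrm i\lambda s}$. For $l\ne j$, expand $\partial_{v_l}^n$ in the coordinates $y,z$ and integrate by parts in $z$. By \eqref{kappa} and \eqref{zeta},
\[
|L_j[\partial_{v_l}^nu]|\le\big(\cos(\pi/Q)+Q^{-2}\big)^n\le(1-3Q^{-2})^n\le e^{-3Q}.
\]

For $\alpha,\beta\in[Q]^K$ put
\[
X_{\alpha\beta}=(L_{\beta_1}\otimes\dots\otimes L_{\beta_K})\Big[\Big(\prod_{g=1}^K\partial_{v_{\alpha_g}}^n\Big)F\Big],
\]
where the $g$th factors act on block $g$. Each term of $F$ contributes a function of $\alpha$ times a function of $\beta$, so the matrix $X$ has rank at most $2N$. Since $2sK=1$, inequality \eqref{product} gives
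\[
|X_{\beta\beta}-e^{\mathrm i\lambda sK}|\le\tfrac12,\qquad
|X_{\alpha\beta}|\le\tfrac32\exp\big(-3Q\,\#\{g:\alpha_g\ne\beta_g\}\big).
\]
Thus $|\tr X|\ge Q^K/2$, and the squared Frobenius norm satisfies
\[
\|X\|_{\mathrm F}^2\le\tfrac94\,Q^K(1+Qe^{-6Q})^K\le\tfrac94(2Q)^K .
\]
It follows that $2N\ge\operatorname{rank}X\ge|\tr X|^2/\|X\|_{\mathrm F}^2\ge\frac19(Q/2)^K$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{floor}.} Let $N=R(f,\eps)$, and let $F$ be a smooth ridge sum with at most $N$ terms and $\|F-f\|\le2\eps$. Average both $f(\theta x)$ and $F(\theta x)$ over $\theta$, using a smooth density supported just below $1$. This preserves the number of terms and the error bound, and it makes the profile smooth on $(0,1)$. If the support is close enough to $1$, depending only on $\varphi$, the profile is still not affine. We may therefore assume that $\varphi$ is smooth on $(0,1)$ and that $\varphi''(s)\ne0$ for some $s\in(0,1)$.

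It suffices to prove $1+2N/d\ge c'/\eps^2$ with $c'>0$ depending only on $\varphi$, since we may then take $\eps_\varphi^2=c'/2$. If $d+2N>d^2/4$, this follows from $\eps\ge d^{-1/2}$. So assume $d+2N\le d^2/4$.

\emph{A relation of small trace norm.} In the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto the span of the identity and the matrices $a_ia_i^{\mathsf T}$. If $v$ is uniform on the sphere and $X$ is symmetric and traceless, then $\E(v^{\mathsf T}Xv)^2=2\|X\|_{\mathrm F}^2/(d(d+2))$. Use an orthonormal basis of the span that begins with the normalized identity. It follows that some unit vector $v$ satisfies
\[
\|\Pi(vv^{\mathsf T})\|_{\mathrm F}^2\le\frac1d+\frac{2N}{d^2}\le\frac14 .
\]
The matrix $vv^{\mathsf T}-\Pi(vv^{\mathsf T})$ has quadratic form at least $\frac34$ at $v$. Its trace norm is at most $1+\sqrt{1+2N/d}$. Dividing it by its operator norm gives a symmetric matrix $\Gamma$ with
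\[
\tr\Gamma=0,\qquad a_i^{\mathsf T}\Gamma a_i=0\ \text{ for all }i,\qquad\|\Gamma\|_{\rm op}=1,\qquad\tr|\Gamma|\le3\sqrt{1+2N/d}.
\]
In particular $\tr(\Gamma\nabla^2F)=0$. Hence $u=f-F$ satisfies
\[
\tr(\Gamma\nabla^2u)(x)=4\varphi''(|x|^2)\,x^{\mathsf T}\Gamma x .
\]
Let $x_0$ be an eigenvector of $\Gamma$ with eigenvalue $\pm1$ and $|x_0|^2=s$. Within distance $2r$ of $x_0$, both $|x|^2$ and $x^{\mathsf T}\Gamma x$ change by at most $4r+4r^2$. So there is $r>0$, depending only on $\varphi$, such that this ball lies in $\{0<|x|<1\}$, and on it $\tr(\Gamma\nabla^2u)$ has constant sign and
\begin{equation}\label{sign}
|\tr(\Gamma\nabla^2u)|\ge s\,|\varphi''(s)| .
\end{equation}

\emph{Averaging the relation.} For a nonzero positive semidefinite matrix $\Sigma$, run a Brownian motion with covariance $\Sigma$ from the origin until its norm reaches $r$. Its expected duration is $r^2/\tr\Sigma$. Let $\mu_\Sigma$ be its expected occupation measure, normalized to mass one, and let $\mu_0$ be the point mass at the origin. For $|x-x_0|\le r$, Dynkin's formula gives
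\[
\Big|\int\tr(\Sigma\nabla^2u)(x+y)\,d\mu_\Sigma(y)\Big|\le\frac{4\|u\|\tr\Sigma}{r^2}.
\]
Write $\Gamma=\Gamma_+-\Gamma_-$ for the positive and negative parts. Let $y_+$ and $y_-$ be independent with laws $\mu_{\Gamma_+}$ and $\mu_{\Gamma_-}$. Apply the last inequality to each part, conditioning on the other variable. With \eqref{sign}, this yields
\[
s\,|\varphi''(s)|\le\big|\E\tr(\Gamma\nabla^2u)(x_0+y_++y_-)\big|\le\frac{24\,\eps}{r^2}\sqrt{1+2N/d},
\]
which is the required bound. \hfill$\Box$

\end{document}
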